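# Minimum Weight Complexity of Cycle Reservoirs with Regularized Linear Readouts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rodan and Tiňo observed that a simple cycle reservoir (SCR), with one recurrent weight and with input weights and biases $\pm v$, performs like a random echo state network (ESN) of the same size on standard benchmarks. We show that this equivalence fails as the size $N$ grows, and identify the cause. We consider tanh units, scalar i.i.d. uniform input, and a linear readout with a fixed ridge penalty or, equivalently, fixed readout noise. On two explicit tasks, every SCR with cycle weight below one needs $\exp(\epsilon^{-c})$ units to reach a small error $\epsilon$, while a sparse contractive random ESN needs polynomially many. One task is $|s(t)-s(t-1)|$, for which the input scale of the ESN grows with $N$. The other is analytic and needs no such scaling. Any cycle with weights below one and polynomially decaying error on the analytic task needs $(1-o(1))\log_2\log N$ bits per unit to specify its weights. Conversely, an explicit cycle with $\log_2\log N+O(1)$ bits per unit matches, on all tasks and with polynomial overhead, every reservoir that has bounded input weights and is contractive in the maximum norm.**

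***Index Terms*—Reservoir computing, Echo state networks, Simple cycle reservoir, Approximation rates, Lower bounds**

## I. Introduction

An echo state network (ESN) drives a fixed, randomly generated recurrent reservoir with an input stream and trains only a linear readout [2]. Rodan and Tiňo [1] asked how simple the reservoir can be made without loss of performance, and whether any randomness is needed. Their answer was the simple cycle reservoir (SCR), a ring with one recurrent weight and a deterministic pattern of input signs. A closely related design, a delay loop with a binary input mask, is used in hardware [3].

The evidence that the non-linear SCR is competitive is experimental, and in [1] it concerns mostly reservoirs of at most 200 units. A footnote there reports that with 800 units the SCR has about twice the error of the ESN on one benchmark. Later theory does not decide what happens at large sizes. *Linear* SCRs with non-linear readouts are universal [4], [5]. So are ESNs with task-dependent weights [6] or specially structured random weights [7], [8]. None of these results compares the tanh SCR with a random ESN of equal size.

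We make this comparison for readouts that are regularized or noisy, and show the following.

**1)** The SCR can need exponentially more units than a sparse random ESN, however its signs and its weights $r<1$ and $v$ are tuned.

**2)** The obstruction is the number of distinct weight values. For polynomial error decay on one explicit analytic task, a cycle needs at least of order $\log N/\log\log N$ of them.

**3)** Of order $\log N$ values suffice. With these, a deterministic, task-independent cycle simulates, with polynomial overhead, every reservoir with bounded input weights that is contractive in the maximum norm.

We know of no earlier separation of this kind. The closest observation is experimental: Soriano *et al.* [9] found that multi-level masks reduce the damage done by noise in a delay reservoir. The proofs adapt several known ideas. Rank across a cut in time was used to study recurrent networks by Levine *et al.* [10]. Obtaining monomials from finite differences in the weights is classical [11], and Legendre weights were used for random features in [12]. Inverse approximation theorems for trained recurrent networks appear in [13].

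Section II fixes the model and Section III describes the simple reservoirs. Section IV states the separation, and Section V the construction that removes it on analytic tasks. Sections VI and VII discuss the results and conclude. The theorems are proved in the appendices.

## II. Echo State Networks

A reservoir with $N$ units evolves by
$$x(t)=\tanh\big(Vs(t)+b+Wx(t-1)\big).\tag{1}$$
The inputs $s(t)$ are independent and uniform on $[-1,1]$. We fix $t$ and write $s_j=s(t-j)$ and $x=x(t)$.

The reservoir is *$\rho$-contractive* if $\max_i\sum_j|W_{ij}|\le\rho<1$. In that case $x$ is a unique function of $s=(s_0,s_1,\dots)$. Resetting the state to zero at time $t-T$ changes each $x_i$ by at most $\rho^T$.

A *task* is a square-integrable function $H(s)$. We write $\|\cdot\|$ for the $L^2$ norm and $|U|$ for the Euclidean norm of a readout vector. For $0<\lambda\le1$, the error of the reservoir on $H$ is
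$$\mathcal E(H)=\min_{U_0\in\mathbb R,\ U\in\mathbb R^N}\Big(\|H-U_0-U\cdot x\|^2+\lambda^2|U|^2\Big)^{1/2}.\tag{2}$$
This is the population form of the ridge criterion used in [1], with a free intercept. It is also the least root mean square error when each unit is read with independent centered noise of variance $\lambda^2$.

The functional $\mathcal E$ is a seminorm. Comparing with the zero readout shows that the minimizer satisfies
$$\mathcal E(H)\le\|H\|,\qquad \sum_{i=1}^N|U_i|\le\sqrt N\,\|H\|/\lambda.\tag{3}$$

Our *random ESN* has uniform weights, as in [1], and a number of connections per unit that does not grow with $N$, as recommended in [14]. Each unit draws $d\ge1$ parents uniformly from $\{1,\dots,N\}$. It draws the $d$ connection weights uniformly from $[-w,w]$, and $V_i,b_i$ uniformly from $[-a,a]$. All draws are independent, and weights of repeated connections add. Expectation over these draws is written $\mathbb E$. If $dw<1$, every realization is $dw$-contractive.

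## III. Simple Reservoirs with Few Weight Values

### A. Reservoir Topology

We use two classes that contain the templates of [1].

- In a *chain reservoir*, each unit $i$ has at most one incoming recurrent connection, of weight $r_i$ with $|r_i|<1$. If there is none, we put $r_i=0$. The *type* of the unit is $(r_i,V_i,b_i)$.
- In a reservoir of *bandwidth* $p<N/2$, $W_{ij}=0$ unless $j-i\in\{-p,\dots,p\}$ modulo $N$. The type of unit $i$ is $(V_i,b_i,W_{i,i-p},\dots,W_{i,i+p})$.

If at most $q$ types occur, we say that the reservoir uses $\log_2q$ *bits per unit*. The input weights and biases that make up the types may be arbitrary real numbers.

### B. Input Weight Structure

The SCR is a ring with $r_i=r\in(0,1)$ and $V_i,b_i\in\{-v,v\}$, so it is a chain reservoir with $q\le4$. The delay line of [1] is a chain reservoir with $q\le5$. The delay line with feedback connections (DLRB) has bandwidth one and $q\le6$.

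We now keep the ring and the two parameters $r,v$, but replace the signs by short binary fractions. Let
$$t_0,t_1,t_2,\ldots=0,\tfrac12,\tfrac14,\tfrac34,\tfrac18,\tfrac58,\ldots$$
be the van der Corput sequence, in which $t_j$ is obtained by reflecting the binary digits of $j$ in the binary point. For a multi-index $j$, let $|j|$ be the sum of its entries.

Fix $n\ge1$. For each $j=(j_0,\dots,j_n)\in\mathbb N_0^{n+1}$ with $|j|\le6n$, form the following *block* of pairs $(V_i,b_i)$, listed in the direction of signal flow:
$$\underbrace{(0,0),\dots,(0,0)}_{n^2},\ (0,vt_{j_n}),\ (vt_{j_{n-1}},0),\ \dots,\ (vt_{j_0},0).\tag{4}$$
Concatenate all blocks and repeat the resulting word as often as it fits on the ring. Give any remaining units the pair $(0,0)$. We call this the *dyadic cycle reservoir* (DCR) of order $n$. It has at most $12n+1$ types.

## IV. Comparison with the Random ESN

### A. Tasks

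*1) Absolute increment:* $H^\circ(s)=|s_0-s_1|$.

*2) Analytic tasks:* Let $\mathcal P_n$ be the polynomials of total degree at most $n$ in $s_0,\dots,s_{n-1}$. We call $H$ *analytic*, and write $H\in\mathcal A$, if its $L^2$ distance from these spaces satisfies
$$\operatorname{dist}(H,\mathcal P_n)\le Ce^{-cn}$$
for some $C,c>0$ and all $n$. The output of every contractive reservoir is analytic (Lemma 1).

*3) An explicit analytic task:* Let $P_j$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$. Put
$$g(y,z)=\sum_{j\ge1}8^{-j}P_j(y)P_j(z),\qquad H^*(s)=\sum_{L\ge1}\ \prod_{k=0}^{L-1}g(s_k,s_{2L+k}).\tag{5}$$
Since $P_j^2\le2j+1$, we have $|g|<1/2$. The series for $H^*$ therefore converges uniformly, and $|H^*|\le1$.

Expanding (5) gives $2^{m-1}$ orthonormal terms with coefficient $8^{-m}$, one for each composition of $m$. They all lie in $\mathcal P_{3m}$. Hence $H^*\in\mathcal A$.

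### B. Results

Logarithms are natural unless a base is shown. Put
$$\Lambda=16+q+\log(N/\lambda).$$

*Theorem 1:*

1) Every chain reservoir with $N$ units and at most $q$ types satisfies
$$\mathcal E(H^\circ)\ge c\,(q\Lambda)^{-3/2},\qquad \mathcal E(H^*)\ge\Lambda^{-121q},$$
where $c>0$ is an absolute constant.

2) Every $\rho$-contractive reservoir of bandwidth $p$ with $N$ units and at most $q$ types satisfies $\mathcal E(H^*)\ge\exp(-C\sqrt\Lambda)$, where $C$ depends only on $p,q,\rho$.

The proof is in Appendix B. The bounds are uniform in the weight values and in their arrangement, so they hold after any tuning of these to the task.

*Theorem 2:* Consider the random ESN with $d,w,\lambda$ fixed and $N\to\infty$.

1) If $dw<1$, there is $\kappa>0$ such that the input scale $a=N^\kappa$ gives $\mathbb E\,\mathcal E(H^\circ)=O(N^{-\kappa})$.

2) If $dw<1$ and $a>0$ is fixed, then $\mathbb E\,\mathcal E(H)=O(N^{-c})$ for some $c>0$ if and only if $H\in\mathcal A$.

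3) Let $w,a>0$ be arbitrary and fixed. Run the network from any fixed initial state for at least $\log N$ steps. Then every $H\in\mathcal A$ satisfies $\mathbb E\,\mathcal E(H)=O(e^{-c\sqrt{\log N}})$ for some $c>0$.

The proof is in Appendix C. Table I restates both theorems in terms of reservoir size.

**TABLE I.** Units needed for a small error $\epsilon$ at fixed $\lambda$. For the ESN, the error is the expected error.

| Reservoir | Task $H^\circ$ | Task $H^*$ |
|---|---|---|
| SCR or delay line, any $r<1$, $v$, signs | $\ge\exp(c\epsilon^{-2/3})$ | $\ge\exp(\epsilon^{-c})$ |
| $\rho$-contractive DLRB, $\rho$ fixed | not studied | $\ge\exp(c\log^2(1/\epsilon))$ |
| Random ESN, $dw<1$ | $\le\epsilon^{-C}$, with $a=N^\kappa$ | $\le\epsilon^{-C}$, any fixed $a$ |
| Random ESN, any fixed $w,a$ | not studied | $\le\exp(C\log^2(1/\epsilon))$ |

## V. Minimum Complexity of the Cycle Architecture

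On analytic tasks, the gap in Table I can be closed without changing the topology and without randomness.

*Theorem 3:* For every $r\in(0,1)$ and every sufficiently small $v>0$, there are $K,C>1$, depending only on $r,v$, with the following property. For all $n\ge1$, $N\ge K^n$ and $\lambda\le1$, the DCR of order $n$ satisfies
$$\mathcal E(H)\le\operatorname{dist}(H,\mathcal P_n)+C\,2^{-n}\|H\|\qquad\text{for every task }H.$$

The proof is in Appendix D. In the rest of this section the DCR has order $n=\lfloor\log_KN\rfloor$, and hence $O(\log N)$ types.

*Corollary 1:* Let $\mathcal R$ be any $\rho$-contractive reservoir with $N_0$ units and $|V_i|\le a$. It may have any topology and may have been trained. For every task $H$,
$$\mathcal E_{\rm DCR}(H)\le\mathcal E_{\mathcal R}(H)+C\lambda^{-1}\sqrt{N_0}\,N^{-c}\,\|H\|,$$
where $c,C>0$ depend only on $r,v,\rho,a$.

*Proof:* By Lemma 1 and Theorem 3, every unit $x_i$ of $\mathcal R$ has $\mathcal E_{\rm DCR}(x_i)\le CN^{-c}$. For the optimal readout of $\mathcal R$,
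$$\mathcal E_{\rm DCR}(H)\le\|H-U_0-U\cdot x\|+\sum_i|U_i|\,\mathcal E_{\rm DCR}(x_i).$$
Now use (3). ∎

*Corollary 2:* Fix $\lambda$. Any sequence of chain reservoirs with $q(N)$ types and $\mathcal E(H^*)=O(N^{-c})$, $c>0$, has
$$q(N)=\Omega(\log N/\log\log N).$$
The DCR has $q(N)=O(\log N)$ and polynomially decaying error on every $H\in\mathcal A$. Thus the least number of bits per unit with which a cycle attains polynomial rates on all analytic tasks is
$$\log_2\log N+O(\log\log\log N).$$

*Proof:* For the lower bound we may assume $q\le\log N$. Then $\Lambda=O(\log N)$, and $\Lambda^{-121q}=O(N^{-c})$ gives the claim. The upper bound is Theorem 3. ∎

The weakness of binary weights is not confined to two tasks. It also shows in the number of orthogonal tasks a reservoir can perform, in the spirit of [15].

*Corollary 3:* In any orthonormal family of functions of $s_0,\dots,s_{L-1}$, a chain reservoir with $q$ types achieves $\mathcal E\le1/4$ on at most $C(2q)^L(\Lambda+L)$ members, with $C$ absolute. For fixed $L,\lambda$, this is $O(\log N)$ for the SCR. The DCR achieves $\mathcal E\le1/4$ on $\Omega(\log^LN)$ orthonormal functions of these inputs.

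*Proof:* Apply Lemma 3 with $D=\lceil2^{L+1}(\Lambda+L+4)\rceil$, so that $e^\Lambda\eta\le1/4$. A member with $\mathcal E\le1/4$ is then within $1/2$ of the space $E$ of that lemma. Its projection on $E$ has squared norm at least $3/4$. By Bessel's inequality there are at most $\frac43\dim E$ such members. For the DCR, apply Theorem 3 to the $\binom{n+L}{L}$ Legendre products of degree at most $n$. ∎

## VI. Discussion

A unit in a ring receives everything older than $L$ steps through one number, and it depends analytically on that number. With $q$ types, all units therefore lie on $q^L$ analytic curves in the space of functions of the last $L$ inputs. At the precision available to a regularized readout, each curve spans only $O_L(\log N)$ dimensions. Adding units mostly samples the same curves more densely, whereas adding weight values creates new curves.

The results are asymptotic and the constants are not optimized. They do not contradict the experiments of [1]: for $N=200$ and $L\ge3$, the bound of Corollary 3 on the SCR already exceeds $N$. Nor do they contradict [4], [5], where the readout is an unrestricted non-linear map.

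Some regularization or noise is needed in our lower bounds, but very little. The SCR error is still bounded below by a negative power of $\log N$ if $\lambda$ decreases like any power of $N$. We prove nothing for $\lambda=0$.

Corollary 1 is restricted to contractive reservoirs with bounded input weights. The input bound cannot be dropped. By Theorem 1, a cycle needs a power of $N$ many types to match the polynomial rate of the rescaled ESN on $H^\circ$. Dense random reservoirs scaled only by spectral radius are not covered. The exact number of types in Corollary 2, between $\log N/\log\log N$ and $\log N$, remains open.

## VII. Conclusion

For tanh reservoirs with i.i.d. uniform scalar input and regularized linear readouts, we have shown:

1) A cycle with binary input weights and biases can need exponentially more units than a sparse random ESN.
2) Neither randomness nor a richer topology is needed to match contractive reservoirs with bounded input weights, up to polynomial overhead.
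3) For a cycle to do so, $(1+o(1))\log_2\log N$ bits per unit are necessary and sufficient.

## Appendix A: Notation and Auxiliary Results

We use four standard facts.

**(F1)** If $|\operatorname{Im}u|\le\pi/4$, then $|\tanh u|\le1$ and $|\operatorname{Im}\tanh u|\le\tan|\operatorname{Im}u|\le2|\operatorname{Im}u|$. This follows from
$$\tanh(x+iy)=\frac{\sinh2x+i\sin2y}{\cosh2x+\cos2y}.$$
Also $|\tanh u|\le\tan|u|$ for $|u|\le\pi/4$. For $0<\rho<1$ we fix $\delta_\rho\in(0,\pi/4]$ such that $\beta_\rho:=\delta_\rho-\rho\tan\delta_\rho>0$.

**(F2)** If $f$ is holomorphic and bounded by 1 on $|\operatorname{Im}z|<\delta$, its $j$th Chebyshev coefficient on $[-1,1]$ has modulus at most $2(1+\delta)^{-j}$. This is [16, Theorem 8.1], since the strip contains the Bernstein ellipse with parameter $1+\delta$.

**(F3)** If $\Phi$ is holomorphic and bounded by 1 on the unit polydisc, so is each homogeneous part of its Taylor series, by Cauchy's estimate. The terms of total degree above $D$ therefore sum to at most $h^D$ in modulus when $\max_k|z_k|\le h\le1/2$.

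**(F4)** The $L^2$ distance from a kernel with singular values $\sigma_1\ge\sigma_2\ge\cdots$ to the kernels of rank at most $J$ is $(\sum_{j>J}\sigma_j^2)^{1/2}$ (Schmidt's theorem).

The Legendre recurrence shows that the absolute values of the coefficients of $P_j$ sum to at most $\sqrt{2j+1}(1+\sqrt2)^j\le5^j$. Since $\dim\mathcal P_n\le4^n$, the absolute values of the monomial coefficients of $Q\in\mathcal P_n$ sum to at most $10^n\|Q\|$. Taking for $Q$ the projection of $H$ on $\mathcal P_n$ gives
$$\mathcal E(H)\le\operatorname{dist}(H,\mathcal P_n)+10^n\|H\|\max_{s^\alpha\in\mathcal P_n}\mathcal E(s^\alpha).\tag{6}$$
The same holds with $\mathbb E\,\mathcal E$ in place of $\mathcal E$.

*Lemma 1:* Every unit of a $\rho$-contractive reservoir with $|V_i|\le a$ satisfies $\operatorname{dist}(x_i,\mathcal P_n)\le Ce^{-cn}$, where $C,c>0$ depend only on $\rho,a$.

*Proof:* Reset the state to zero at time $t-L$, which costs at most $\rho^L$. Allow complex inputs with $|\operatorname{Im}s_k|<\beta_\rho/a$. By induction and (F1), all arguments of tanh have imaginary part at most $\beta_\rho+\rho\tan\delta_\rho=\delta_\rho$ in modulus. So the unit is holomorphic and bounded by 1 there.

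Put $R=1+\beta_\rho/a$. By (F2) in each variable, the tensor Chebyshev coefficient of index $\alpha$ is at most $2^LR^{-|\alpha|}$ in modulus. The terms with $|\alpha|>n$ sum to at most
$$R^{-n/2}\big(2/(1-R^{-1/2})\big)^L.$$
Take $L=\lfloor\varepsilon n\rfloor$ with $\varepsilon\in(0,1)$ small. ∎

For the next two lemmas, write $y=(s_0,\dots,s_{L-1})$ and $\omega=(s_L,\dots,s_{2L-1})$. A *slice* of a function $G(s)$ is the function of $y$ obtained by fixing all other inputs.

*Lemma 2:* Let $G$ be bounded and measurable. Suppose that, for each $\omega$, all slices of $G$ with that value of $\omega$ lie in a space of dimension less than $m^L$, where $m$ is a positive integer. Then $\|H^*-G\|\ge8^{-mL}$.

*Proof:* Fix $\omega$ and put $z=(s_{2L},\dots,s_{3L-1})$. Let $\Pi$ be the orthogonal projection that averages over all $s_j$ with $j\ge3L$ and subtracts the mean in each coordinate of $y$ and of $z$.

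A term of (5) with index $L'<L$ does not depend on $s_{3L-1}$. A term with $L'>L$ has mean zero in $s_{3L'-1}$. Both kinds are removed by $\Pi$, so
$$\Pi H^*=\prod_{k<L}g(y_k,z_k).$$
This kernel in $(y,z)$ has singular values $8^{-|\alpha|}$, $\alpha\in\{1,2,\dots\}^L$. At least $m^L$ of them are at least $8^{-mL}$. The kernel $\Pi G$ has rank less than $m^L$. Apply (F4) and integrate the squared bound over $\omega$. ∎

*Lemma 3:* Consider a chain reservoir with at most $q$ types, and integers $L,D\ge1$. Put $\eta=2^{L+2}\exp(-D/2^{L+1})$. There is a space $E$ of functions of $y$, with $\dim E\le q^LD+1$, with the following property. For every task with $\|H\|\le1$, the optimal output $U_0+U\cdot x$ is uniformly within $e^\Lambda\eta$ of a function whose slices all lie in $E$.

*Proof:* Following parents for $L$ steps gives $x_i=G_\tau(y;\zeta_i)$. Here $\tau$ is the word of $L$ types encountered, and $\zeta_i\in[-1,1]$ is the state of some unit at time $t-L$. A unit without a parent is given an arbitrary one with weight zero. The number $\zeta_i$ does not depend on $y$.

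The map $\zeta\mapsto G_\tau(y;\zeta)$ is a composition of $L$ maps $\zeta\mapsto\tanh(u+r\zeta)$, with $u,r$ real and $|r|<1$. By (F1) it is holomorphic and bounded by 1 on $|\operatorname{Im}\zeta|<\delta=2^{-L}$. By (F2), keeping its first $D$ Chebyshev terms causes an error of at most
$$2(1+\delta)^{1-D}/\delta\le\eta.$$
The Chebyshev coefficients are functions of $y$ determined by $\tau$. Let $E$ be the span of these at most $q^LD$ functions and the constants. Finally, $\sum_i|U_i|\le e^\Lambda$ by (3). ∎

*Lemma 4:* Let $D\ge M\ge1$, let $\gamma\in\mathbb N_0^M$ with $|\gamma|\le D/2$, and let $0<h\le1/2$. There are real numbers $\mu_j$, indexed by $j\in\mathbb N_0^M$ with $|j|\le D$, and a real function $\psi$ on $[-h,h]^M$, such that
$$\sum_j|\mu_j|\le(100/\sqrt h)^D,\qquad\sup|\psi|\le(100/\sqrt h)^D,$$
and the following holds. For every $\Phi$ holomorphic and bounded by 1 on the unit polydisc, both
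$$\sum_j\mu_j\Phi(ht_{j_1},\dots,ht_{j_M})\qquad\text{and}\qquad(2h)^{-M}\int_{[-h,h]^M}\psi\,\Phi$$
are within $(100\sqrt h)^D$ of the coefficient of $z^\gamma$ in $\Phi$.

*Proof:* We first construct, for $h=1$, functionals of both forms that have norm at most $100^D$ and give the coefficient exactly on polynomials of total degree at most $D$. There are at most $2^{D+M}\le4^D$ indices $j$.

For $k\ge1$, the points $t_0,\dots,t_k$ lie in $[0,1)$ and are at least $1/(2k)$ apart. The divided difference on them thus has absolute weights summing to at most
$$\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k.$$
The Newton polynomial $\prod_{i<k}(z-t_i)$ has absolute coefficients summing to at most $2^k$. In the tensor Newton expansion of a polynomial of total degree at most $D$, only orders $|j|\le D$ occur. Reading off the coefficient of $z^\gamma$ gives a discrete functional of norm at most $4^D(8e)^D\le100^D$.

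For the integral form, let $P_j$ denote the tensor Legendre polynomial, and let $c_j$ be its coefficient of $z^\gamma$. Take $\psi=\sum_{|j|\le D}c_jP_j$. This is exact by orthonormality, and $|\psi|\le4^D25^D$.

For general $h$, apply these functionals to $\Phi(hz)$ and divide by $h^{|\gamma|}\ge h^{D/2}$. By (F3), the terms of degree above $D$ contribute at most $100^Dh^{-D/2}h^D$. ∎

Define the *chain function* $F=X_0$ by
$$X_n=\tanh\xi_n,\qquad X_k=\tanh(\xi_k+r_kX_{k+1})\quad(0\le k<n).\tag{7}$$
Given $\alpha=(\alpha_0,\dots,\alpha_{n-1})$ with $|\alpha|\le n$, choose $\alpha_n\in\{1,2\}$ so that $\alpha_0+\dots+\alpha_n$ is odd. Let $e_k\in\{1,2\}$ have the parity of $\alpha_k+\dots+\alpha_n$. Thus $e_0=1$ and $e_n=\alpha_n$.

*Lemma 5:* The coefficient of $\prod_{k\le n}\xi_k^{\alpha_k}\prod_{k<n}r_k^{e_{k+1}}$ in $F$ has modulus at least $32^{-n}$. If all $r_k=r\in(0,1)$, the coefficient of $\prod_{k\le n}\xi_k^{\alpha_k}$ has modulus at least $(r^2/32)^n$.

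*Proof:* Since $i\tanh u=\tan(iu)$, replacing tanh by tan in (7) changes each coefficient by a sign that depends only on its total degree in $\xi$. We may therefore work with tan. Then all coefficients are nonnegative.

For odd $m$, the coefficient of $u^m$ in $\tan u$ is
$$2(2/\pi)^{m+1}\sum_{l=1,3,5,\dots}l^{-m-1}\ge2^{-m}.$$
Consequently, for $e\in\{1,2\}$, the coefficient of $u^m$ in $\tan^eu$ is at least $2^{-m}$ whenever $m\ge1$ has the parity of $e$.

In $X_k^{e_k}$, keep only the term of order $m=\alpha_k+e_{k+1}$, which has the parity of $e_k$. Within that term, keep only $\xi_k^{\alpha_k}(r_kX_{k+1})^{e_{k+1}}$. Do this for $k=0,\dots,n-1$, and finally keep $\xi_n^{\alpha_n}$ in $X_n^{e_n}$. The resulting coefficient is at least $2^{-(3n+2)}\ge32^{-n}$. The second claim follows from nonnegativity and $\sum_{k<n}e_{k+1}\le2n$. ∎

Let $F_j(s)$ be the value of $F$ at $r_k=r$, $\xi_k=vt_{j_k}s_k$ for $k<n$, and $\xi_n=vt_{j_n}$.

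*Lemma 6:* For every $r\in(0,1)$ and every sufficiently small $v>0$, there is $C_1>1$ with the following property. For every $n\ge1$ and every monomial $s^\alpha\in\mathcal P_n$, there are real numbers $\mu_j$, $|j|\le6n$, with
$$\sum_j|\mu_j|\le C_1^n,\qquad\sup_s\Big|s^\alpha-\sum_j\mu_jF_j(s)\Big|\le20^{-n}.$$

*Proof:* Put $\beta=\beta_r<1$, set all $r_k=r$, and let
$$\Phi(z)=F(\beta z_0s_0,\dots,\beta z_{n-1}s_{n-1},\beta z_n).$$
On the unit polydisc, every argument of tanh has modulus at most $\beta+r\tan\delta_r=\delta_r$. So $\Phi$ is holomorphic and bounded by 1.

By Lemma 5, its coefficient of index $\gamma=(\alpha_0,\dots,\alpha_n)$ is $c_\alpha s^\alpha$, where $c_\alpha$ does not depend on $s$ and $|c_\alpha|\ge\nu^n$ with $\nu=\beta^3r^2/32$. Apply Lemma 4 with $M=n+1$, $D=6n$ and $h=v/\beta$. Take $v$ small enough that $(100\sqrt h)^6\le\nu/20$, and divide the weights by $c_\alpha$. ∎

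## Appendix B: Proof of Theorem 1

*Chain reservoirs, task $H^\circ$.* We have
$$|y-z|=y+z+2-2\big(1+\min(y,z)\big).$$
The kernel $1+\min(y,z)$ is a Brownian covariance, with singular values $2\pi^{-2}(j-\frac12)^{-2}$, $j\ge1$. The kernel $y+z+2$ has rank two. By (F4), $H^\circ$ is at distance at least $c_0J^{-3/2}$ from the kernels of rank at most $J$, for an absolute $c_0>0$ and all $J\ge1$.

Since $\|H^\circ\|\le1$, Lemma 3 applies with $L=1$. Averaging its approximant over $s_2,s_3,\dots$ gives a kernel in $(s_0,s_1)$ of rank at most $qD+1$, and does not increase the distance to $H^\circ$. Hence
$$\mathcal E(H^\circ)\ge c_0(qD+1)^{-3/2}-8e^{\Lambda-D/4}.$$
Take $D=\lceil C\Lambda\rceil$ with $C$ a large absolute constant. As $q\le\Lambda$, the second term is at most half the first.

*Chain reservoirs, task $H^*$.* Choose
$$L=\lceil\log_2\Lambda\rceil\ge5,\qquad m=32q,\qquad D=4m\cdot4^L.$$
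Since $q\le2^L$, the space in Lemma 3 has
$$\dim E\le128q(4q)^L+1\le128(8q)^L+1<m^L.$$
Each of $\Lambda$, $(L+3)\log2$ and $L\log8$ is at most $2^L$. Therefore
$$\Lambda+(L+3)\log2+mL\log8\le2m\,2^L=D/2^{L+1},$$
which says that $e^\Lambda\eta\le\frac128^{-mL}$. Lemmas 2 and 3 give
$$\mathcal E(H^*)\ge\tfrac12\,8^{-32qL}\ge\tfrac12(2\Lambda)^{-96q}\ge\Lambda^{-121q}.$$
The last step uses $\Lambda\ge16$.

*Bandwidth $p$.* Extend the types and states periodically to all indices in $\mathbb Z$. For unit $i$, let $\tau$ be the word of types at the positions $i+j$, $|j|\le2pL$. Then
$$x_i=G_\tau(y;\zeta),\qquad\zeta=\big(x_{i+j}(t-L)\big)_{|j|\le pL}.$$
Let $\zeta^0$ be the vector obtained in place of $\zeta$ when the state at time $t-2L$ is reset to zero. It depends only on $\tau$ and $\omega$, and each coordinate of $\zeta-\zeta^0$ has modulus at most $\rho^L$.

Put $\delta=\delta_\rho$. By (F1), states whose imaginary parts are bounded by $\tan\delta$ keep this property under (1). So $G_\tau(y;\cdot)$ is holomorphic and bounded by 1 on the polydisc of radius $\delta$ about $\zeta^0$. If $\rho^L\le\delta/2$, then by (F3) its Taylor polynomial of degree $L$ approximates $x_i$ within $(\rho^L/\delta)^L$.

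For fixed $\omega$, the Taylor coefficients of all units, together with the constants, span a space of functions of $y$ of dimension at most
$$q^{4pL+1}\,2^{2pL+1+L}+1<m^L,$$
for a suitable integer $m=m(p,q)$. Lemma 2 and (3) yield
$$\mathcal E(H^*)\ge8^{-mL}-e^\Lambda(\rho^L/\delta)^L.$$
Take $L=\lceil C'\sqrt\Lambda\rceil$ with $C'=C'(p,q,\rho)$ large. Then $\rho^L\le\delta/2$, and the second term is at most half the first. ∎

## Appendix C: Proof of Theorem 2

The *spine* of unit $i$ is the sequence $i_0=i,i_1,\dots,i_n$, where $i_{k+1}$ is the first parent of $i_k$. Let $\theta_i\in\mathbb R^M$, $M=(d+2)(n+1)$, list all input weights, biases and incoming recurrent weights of these units. Throughout, $N$ is large.

*An averaging bound.* Assume $\rho=dw<1$. Put $T=\lfloor\log N/(4\log(d+1))\rfloor$ and suppose $n<T$. Consider a $d$-ary tree with $T$ levels and independent parameters distributed as in the ESN. It has $S\le(d+1)^T\le N^{1/4}$ nodes. Let $X(s)$ be the state of its root when started from zero at time $t-T$, and let $\theta$ be the parameters of its spine.

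For a function $\Psi$ with $|\Psi|\le B$, put $f_\Psi(s)=\mathbb E[\Psi(\theta)X(s)]$. We claim that
$$\mathbb E\,\mathcal E(f_\Psi)\le C_2BN^{-c_2},\tag{8}$$
where $C_2,c_2>0$ depend only on $d,w$.

Use the readout $U_i=\Psi(\theta_i)/N$, so that $|U|\le BN^{-1/2}$. Let $\tilde x_i$ be the state of unit $i$ after a reset to zero at time $t-T$, and put $Z_i=\Psi(\theta_i)\tilde x_i$.

For $i\ne j$, reveal the ancestors of $i$ and $j$ one at a time through $T$ levels. The probability that some unit is met twice is at most $(2S)^2/N\le4N^{-1/2}$. Hence, for fixed $s$, the pair $(Z_i,Z_j)$ can be coupled with two independent copies of $\Psi(\theta)X$ so that they agree outside an event of this probability. It follows that
$$|\mathbb E(Z_i-f_\Psi)(Z_j-f_\Psi)|\le32B^2N^{-1/2}.$$
Adding the diagonal terms and integrating over $s$ gives
$$\mathbb E\Big\|\frac1N\sum_iZ_i-f_\Psi\Big\|^2\le36B^2N^{-1/2}.$$
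So $\mathbb E\,\mathcal E(f_\Psi)\le B(6N^{-1/4}+\rho^T+N^{-1/2})$, which proves (8).

*Part 1.* In the tree, let $V,b,w_1,\dots,w_d$ be the parameters of the root, and let $\zeta_1,\dots,\zeta_d$ be the states of its parents at time $t-1$. Let $V',b'$ belong to the first parent. Put $\tau=-b/V$ and $\tau'=-b'/V'$.

Let $A$ be the event that $V,V'\in[a/4,a/2]$ and $|\tau'|\le1$. Its probability is positive and does not depend on $a$. Given $A$, the number $\tau'$ is uniform on $[-1,1]$. Take
$$\Psi=\frac{3a}{w^2\,\mathbb P(A)}\,\mathbf 1_A\,w_1\operatorname{sgn}(\tau-\tau').$$

Put $\chi=\sum_lw_l\zeta_l$, so $|\chi|\le1$. Averaging $w_1\tanh(u+\chi)$ over $w_1,\dots,w_d$ alone gives
$$k(u)=\mathbb E_{w_1,\dots,w_d}\big[w_1\big(\tanh(u+\chi)-\tanh u\big)\big].$$
We have $|k(u)|\le Ce^{-2|u|}$. Since $\int_{\mathbb R}(\tanh(u+\chi)-\tanh u)\,du=2\chi$, we also have $\int_{\mathbb R}k=\frac23w^2\zeta_1$.

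Next average over $b$, on the event $A$. The variable $u=Vs_0+b$ has density $1/(2a)$ on an interval containing $[-a/2,a/2]$. Moreover,
$$\operatorname{sgn}(\tau-\tau')=\operatorname{sgn}\big(V(s_0-\tau')-u\big),$$
which equals $\operatorname{sgn}(s_0-\tau')$ when $|u|<a|s_0-\tau'|/4$. Therefore
$$\frac{3a}{w^2}\,\mathbb E_b\big[\operatorname{sgn}(\tau-\tau')\,k(u)\big]=\operatorname{sgn}(s_0-\tau')\,\zeta_1+O\big(e^{-a|s_0-\tau'|/2}\big).$$
The recurrent input of the first parent is at most 1 in modulus, so
$$\zeta_1=\operatorname{sgn}(s_1-\tau')+O\big(e^{-a|s_1-\tau'|/2}\big).$$
Finally, $\tau'$ lies between $s_0$ and $s_1$ with probability $|s_0-s_1|/2$. Averaging over $\tau'$ gives
$$f_\Psi=1-|s_0-s_1|+O(1/a),$$
uniformly in $s$. Since $B=O(a)$, (8) yields $\mathbb E\,\mathcal E(H^\circ)=O(a^{-1}+aN^{-c_2})$. Take $\kappa=c_2/2$.

*Part 2, sufficiency.* Fix $s^\alpha\in\mathcal P_n$ and put $\beta=\min\{a,w,1/(2d+4)\}$. In the tree, condition on all parameters off the spine. These are independent of $\theta$, and the states they feed into the spine lie in $[-1,1]$.

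Let $\Phi(z)$ be the root state when $\theta=\beta z$. On the unit polydisc, every argument of tanh on the spine has modulus at most $(d+2)\beta\le1/2$. So $\Phi$ is holomorphic and bounded by 1.

Define a multi-index $\gamma$ as follows. For $k<n$, it gives exponent $\alpha_k$ to the input weight of $i_k$ and exponent $e_{k+1}$ to its first recurrent weight. It gives exponent $\alpha_n$ to the bias of $i_n$, and zero to all remaining parameters. Then $|\gamma|\le5n$.

Setting those remaining parameters to zero does not change the coefficient of $z^\gamma$, and it turns the spine into (7). By Lemma 5, the coefficient is $c_\alpha s^\alpha$ with $|c_\alpha|\ge(\beta^5/32)^n$. The number $c_\alpha$ depends neither on $s$ nor on the conditioning.

Apply the integral form of Lemma 4 with $D=10(d+2)n$. Choose the constant $h$ small enough that $(100\sqrt h)^D\le(\beta^5/640)^n$. Let $\mathcal C=[-\beta h,\beta h]^M$ and
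$$\Psi(\theta)=\frac{\psi(\theta/\beta)\,\mathbf 1_{\mathcal C}(\theta)}{c_\alpha\,\mathbb P(\theta\in\mathcal C)}.$$
Then $|f_\Psi-s^\alpha|\le20^{-n}$ and $|\Psi|\le C_3^n$, where $C_3=C_3(d,w,a)$. By (8),
$$\mathbb E\,\mathcal E(s^\alpha)\le20^{-n}+C_2C_3^nN^{-c_2}.$$
Take $n=\lfloor\varepsilon\log N\rfloor$ with $\varepsilon>0$ small. Then $n<T$ and the right side is $O(20^{-n})$. Now (6) gives a polynomial rate for every $H\in\mathcal A$.

*Part 2, necessity.* Suppose $\mathbb E\,\mathcal E(H)=O(N^{-c'})$. For each $N$, some realization satisfies the same bound. By Lemma 1 and (3),
$$\operatorname{dist}(H,\mathcal P_n)\le O(N^{-c'})+C\lambda^{-1}\|H\|\sqrt N\,e^{-cn}.$$
Choosing $N=\lceil e^{cn}\rceil$ shows that $H\in\mathcal A$.

*Part 3.* Use Lemma 6 with $r=\min\{w,1\}/2$ and a sufficiently small $v\le a/2$. Let $\theta^{(j)}$ be the spine parameters that realize $F_j$, with all unused weights equal to zero. Put $\eta=(100C_1)^{-n}$. Say that unit $i$ *matches* $j$ if every coordinate of $\theta_i-\theta^{(j)}$ is at most $\eta$ in modulus.

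All states lie in $[-1,1]$ after one step. Each spine unit thus adds an error of at most $(d+2)\eta$, and earlier errors are multiplied by at most $r$. After $n+2$ or more steps, a matching unit therefore satisfies $|x_i-F_j|\le M\eta$, whatever the rest of the network does.

In the tree, a match has probability $\pi_j\ge(\eta/\max\{a,w\})^M\ge e^{-C_4n^2}$ for large $n$. Choose $n=\lfloor\varepsilon\sqrt{\log N}\rfloor$ with $\varepsilon>0$ small enough that $\pi_j\ge N^{-1/4}$.

Let $N_j$ be the number of units matching $j$. The coupling above, applied to spines only, gives $\mathbb E(N_j/N-\pi_j)^2=O(n^2/N)$. There are at most $2^{7n+1}=N^{o(1)}$ indices $j$. By Markov's inequality and a union bound, all $N_j\ge N^{3/4}/2$ outside an event of probability at most $N^{-1/2+o(1)}$.

Outside that event, divide each $\mu_j$ equally among the units matching $j$. On that event, use $\mathcal E(s^\alpha)\le1$. We obtain
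$$\mathbb E\,\mathcal E(s^\alpha)\le20^{-n}+C_1^n\big(M\eta+2N^{-3/8}\big)+N^{-1/2+o(1)}=O(20^{-n}).$$
Inequality (6) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Take $v$ and $C_1$ from Lemma 6. In block (4), the last of the $n^2$ leading units has a state of modulus at most $r^{n^2}$ at all times, because $|\tanh(r\zeta)|\le r|\zeta|$. The final unit of block $j$ therefore differs from $F_j(s)$ by at most $r^{n^2}$.

The concatenation of all blocks has length at most
$$2^{7n+1}(n^2+n+1)\le2^{10n}.$$
Put $K=2^{10}(20C_1)^2$. If $N\ge K^n$, the ring contains $m\ge(20C_1)^{2n}/2$ complete copies of it.

Given $s^\alpha\in\mathcal P_n$, assign the readout weight $\mu_j/m$ to the final unit of every copy of block $j$, and zero to all other units. Then
$$|U|\le C_1^n/\sqrt m\le\sqrt2\cdot20^{-n},$$
and so
$$\mathcal E(s^\alpha)\le20^{-n}+C_1^nr^{n^2}+\sqrt2\cdot20^{-n}\le C\,20^{-n},$$
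where $C$ depends only on $r,v$. Substituting this into (6) proves the theorem. ∎
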